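# On Limiting Precision in Samples of Large Collections: One Cutoff Determines the Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval system ranks $N$ relevant and $M$ irrelevant documents by independent scores, and P@K is the expected fraction of relevant documents in the first $K$ ranks. Madigan, Vardi and Weissman (2003) showed that precision can level off as a collection grows. When $M$ is proportional to $N$, they gave tail equivalence of the two score distributions as a sufficient condition.

We give a necessary and sufficient condition, and we allow $M$ to grow like $N^\beta$. For $1/2\le\beta\le2$ and arbitrary continuous score distributions, P@K has a limit in $(0,1)$ for a single $K$ if and only if the irrelevant tail is asymptotic to a multiple of the $\beta$th power of the relevant tail. That one limit then determines the limits of precision and contamination at every cutoff. For all other $\beta>0$ we prove the same equivalence for limits in a subinterval of $(0,1)$. We also classify the possible limits under arbitrary growth.

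## 1 Introduction

Early precision is usually higher on a full collection than on a sample of it (Hawking *et al.*, 1999; Hawking and Robertson, 2003). Madigan *et al.* (2003, 2006) related this effect to the tails $\bar F$ and $\bar G$ of the irrelevant and relevant scores. In a mixture with proportions $p$ and $q$, their 2003 paper shows that a threshold version of P@K tends to $pc/(pc+q)$ if $\bar G/\bar F\to c$. For exponential scores it also finds constant limits of contamination when $M$ is of order $N^\beta$.

For $K=1$, the question is which of two samples contains the overall maximum. Resnick (1971) related the location of a maximum to ratios of tails, and Davydov and Rotar (2023) proved limit theorems for that location. Zhang *et al.* (2026) found the necessary and sufficient balance of sample sizes for a nondegenerate limit when both samples are Gaussian.

This paper assumes nothing about the tails and deduces their behavior from the limit of precision. Specifically, we:

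- Prove that, if $M\sim\mu N^\beta$ with $1/2\le\beta\le2$, then P@K converges in $(0,1)$ for any one $K$ exactly when $\bar F/\bar G^{\beta}$ converges in $(0,\infty)$. This is our main result, Proposition 4.2. It also covers regularly varying $M$, and every other $\beta>0$ for a restricted range of limits.
- Determine, for arbitrary growth of $M$, when P@K converges for all $K$, and list the limits.
- Show that the limit law of the top two ranks forces $M$ to vary regularly and identifies $\beta$.

Sufficiency and the classification use standard extreme value arguments. At $\beta=1$, necessity is a linear Tauberian statement of Karamata's type. The main contribution is necessity for $\beta\ne1$, where the underlying integral equation is nonlinear.

Section 2 sets up that equation and solves it. Section 3 gives examples, Section 4 derives the limit theorems, and Section 5 notes what remains open.

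## 2 Mathematical Framework and Key Results

The irrelevant scores $X_1,\dots,X_M\sim F$ and the relevant scores $Y_1,\dots,Y_N\sim G$ are independent, and $F$ and $G$ are continuous. Write $X_{(l)}$ and $Y_{(k)}$ for the $l$th and $k$th largest. Let $\delta_i$ indicate that the document of rank $i$ is relevant. Put $T_K=\delta_1+\dots+\delta_K$ and $\mathrm{P@K}=ET_K/K$. Contamination, C@K, is the expected number of $X$'s above $Y_{(K)}$.

With $G^{-1}(p)=\inf\{y:G(y)\ge p\}$, define the fallout at recall $t$ by
$$\rho(t)=\bar F(G^{-1}(1-t)),\qquad 0<t<1,$$
and set $\rho(t)=1$ for $t\ge1$. Its rescaled version is $\varphi_N(x)=M\rho(x/N)$.

A *curve* is a nondecreasing right-continuous function $\varphi:(0,\infty)\to[0,\infty]$. Convergence of curves means convergence at the continuity points of the limit. By Helly's theorem, every sequence of curves has a convergent subsequence.

### 2.1 A General Expression for P@K

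Let $A_k$ and $B_l$ be independent standard gamma variables with shapes $k$ and $l$, and put $q_{k,l}(\varphi)=P\{B_l>\varphi(A_k)\}$. With $\kappa(r)=r^{K-1}e^{-r}$, put
$$p_K(\varphi)=\frac1{K!}\iint_{z>\varphi(x)}\kappa(x+z)\,dx\,dz=\frac1{K!}\int_0^\infty x_\varphi(r)\kappa(r)\,dr.\tag{1}$$
Here $x_\varphi(r)=\sup\{x>0:x+\varphi(x)<r\}$, with $\sup\emptyset=0$. This function is continuous, lies in $[0,r]$, and determines $\varphi$. By dominated convergence, $q_{k,l}$ and $p_K$ are continuous in $\varphi$.

**PROPOSITION 2.1.** *Fix $1\le k\le K$. As $M,N\to\infty$,*
$$P\{T_K\ge k\}=q_{k,K+1-k}(\varphi_N)+o(1),\qquad \mathrm{P@K}=p_K(\varphi_N)+o(1).$$
*The same holds with $M'\rho(\cdot/N')$ in place of $\varphi_N$ if $M'/M\to1$ and $N'/N\to1$.*

PROOF. Let $l=K+1-k$. Then $T_K\ge k$ exactly when $Y_{(k)}>X_{(l)}$. By the probability transform, this event has probability $P\{V>\rho(U)\}$, where $U$ is the $k$th smallest of $N$ uniforms and $V$ is the $l$th smallest of $M$ further uniforms.

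The density of $(N'U,M'V)$ converges pointwise to that of $(A_k,B_l)$, so the laws converge in total variation. This proves the first formula. Summing over $k$ and using the binomial theorem gives the second. ∎

### 2.2 The Signs of Two Integrals

Fix $K\ge1$, $\beta>1$ and $c>0$, and put $\gamma=\beta-1$. Define
$$\Sigma=\Big\{s\in\mathbb C:|s|\ge1,\ |\arg s|\le\frac{\pi}{\beta+1}\Big\},\qquad I[f]=\frac1{2\pi i}\int_{\partial\Sigma}f(s)\,ds,$$
with the boundary oriented upward. On its two rays, $\operatorname{Re}s^\beta$ is a negative multiple of $|s|^\beta$. Hankel's formula gives
$$I[s^{-n}e^{s^\beta}]=\frac1{\beta\,\Gamma(1+(n-1)/\beta)},\qquad n\in\mathbb R.\tag{2}$$

Let $R=s+cs^\beta$ and $\omega=s/R=1/(1+cs^\gamma)$. Since $\gamma\pi/(\beta+1)<\pi$, the functions $\omega$ and $1/R$ are analytic and bounded on $\Sigma$. Define
$$Q_{x,y}(s)=\frac{\kappa(sx+cs^\beta y)}{\kappa(R)}=\big(y+(x-y)\omega\big)^{K-1}e^{(1-x)s+c(1-y)s^\beta},\tag{3}$$
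$$W(s)=\frac{s^{-1-\beta}}{\kappa(R)},\qquad m(s)=c\beta s^\gamma-(K-1)\gamma\,\frac{1-\omega^2}{s}.$$

**PROPOSITION 2.2.** *There is a finite $c_0=c_0(\beta,K)\ge0$ such that, for $c>c_0$,*
$$I[mW]>0,\qquad I[mQ_{x,y}]\le0\quad\text{for all }0<y<x<1.$$
*We may take $c_0=0$ if $\beta\le2$, and $c_0=1$ if $\beta>2$ and $K=1$.*

PROOF. Put $u=1-x$, $v=1-y$ and $d=x-y$, so that $0<u<v<1$ and $d=v-u$. Write $Q=Q_{x,y}$. We have $\omega'=-\gamma\omega(1-\omega)/s$ and
$$v(1+\omega)(y+d\omega)-d\omega=vy+uy\omega+vd\omega^2.$$
Differentiating (3) therefore gives $Q'-vmQ=e^{us+cvs^\beta}g$, where
$$g=u(y+d\omega)^{K-1}+(K-1)\gamma\,\frac{1-\omega}{s}\,(y+d\omega)^{K-2}(vy+uy\omega+vd\omega^2).$$
The second term is absent when $K=1$. Since $I[Q']=0$,
$$v\,I[mQ]=-I[e^{us+cvs^\beta}g].\tag{4}$$
Also, since $1-\omega=cs^\beta/R$,
$$mW=c\,s^{-2}R^{1-K}e^R\Big\{\beta-(K-1)\gamma\,\frac{1+\omega}{R}\Big\}.\tag{5}$$

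Recall that a completely monotone function has the form $h(s)=\int_{[0,\infty)}e^{-st}\nu(dt)$ with $\nu\ge0$. This class is closed under sums, products and $h\mapsto-h'$, and it contains $1/(1+cs^\gamma)$ for $0<\gamma\le1$ (Feller, 1971, XIII.4).

Put $\psi(z)=I[e^{zs+s^\beta}]$. For completely monotone $h$ and $w>0$, Fubini's theorem and a change of scale give
$$I[e^{us+ws^\beta}h]=w^{-1/\beta}\int\psi\big((u-t)w^{-1/\beta}\big)\,\nu(dt).\tag{6}$$
Fubini's theorem applies because $\operatorname{Re}s$ is bounded away from zero on $\partial\Sigma$. Here and below, Cauchy's theorem returns a rescaled contour to $\partial\Sigma$.

*Case 1: $\beta\le2$.* Moving the contour to the imaginary axis shows that $\psi$ is the density of the stable law with characteristic function $\exp\{(-it)^\beta\}$. Stable densities of index greater than one are everywhere positive (Zolotarev, 1986). So (6) is positive for every nonzero completely monotone $h$.

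As $\gamma\le1$, the functions
$$\omega,\qquad \frac{1-\omega}{s}=cs^{\gamma-1}\omega,\qquad \frac1R=\frac\omega s,\qquad \frac1{R'}=\frac1{1+c\beta s^\gamma}$$
are completely monotone. Hence so is $g$, and (4) gives $I[mQ]\le0$.

The function $f=\gamma(1+\omega)/(s^2R')$ is also completely monotone. By (5),
$$\frac{mW}{c}-\big(fR^{1-K}e^R\big)'=e^R R^{1-K}\Big\{\frac{1-\gamma}{s^2}+\gamma\,\frac{1-\omega}{s^2}-f'\Big\}.$$
The derivative integrates to zero. The factor multiplying $e^R$ on the right is nonzero and completely monotone. Thus $I[mW]>0$.

*Case 2: $\beta>2$, $K=1$, $c\ge1$.* Now $g=u$ and $mW=c\beta s^{-2}e^R$, so (6) applies to both integrals. Because $u\le v\le1$, every argument of $\psi$ is at most 1. It suffices to show that $\psi>0$ on $(-\infty,1]$. By (2),
$$\beta\psi(z)=\sum_{n\ge0}\frac{z^n}{n!\,\Gamma(1-(n+1)/\beta)}.$$
For $z<0$, this series is the density at $-z$ of $S^{-1/\beta}$, where $S$ is positive stable of index $1/\beta$. That density is positive on $(0,\infty)$ (Feller, 1971, XVII.6; Zolotarev, 1986).

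For $0\le z\le1$, the first term exceeds $1/\sqrt\pi$. A term can be negative only if $t=(n+1)/\beta>1$, which requires $n\ge2$. Then $1<t<(n+1)/2$, so
$$|1/\Gamma(1-t)|\le\Gamma(t)/\pi\le(n-2)!/\pi.$$
The negative terms therefore total at most $\pi^{-1}\sum_{n\ge2}1/(n(n-1))=1/\pi$ in absolute value, and $\psi(z)>0$.

*Case 3: $\beta>2$, any $K$, $c$ large.* The function $g$ is a nonnegative combination of $\omega^j$ and $\omega^j(1-\omega)/s$, $0\le j\le K$. In (4), substitute $s=(cv)^{-1/\beta}t$. The exponent becomes $\varepsilon t+t^\beta$ with $0<\varepsilon\le c^{-1/\beta}$, and $\omega=1/(1+Lt^\gamma)$ with $L\ge c^{1/\beta}$.

Let $c\to\infty$. On $\partial\Sigma$, $L\omega\to t^{-\gamma}$ uniformly in $t$, $x$ and $y$. After positive factors are removed, each of the finitely many integrals therefore converges, uniformly in $(x,y)$, to (2) with $n=j\gamma$ or $n=j\gamma+1$. These limits are positive, so $I[mQ]\le0$ for large $c$.

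Substituting $s=c^{-1/\beta}t$ in (5) gives, in the same way,
$$c^{-1-1/\beta}I[mW]\to\frac1{\Gamma(K+1/\beta)}\Big\{1-\frac{(K-1)\gamma}{\beta K+1}\Big\}>0.\qquad∎$$

### 2.3 Curves with Constant Precision

Multiplying $N$ by $s$ and $M$ by $s^\beta$ replaces a curve $\varphi$ by
$$(S_s\varphi)(x)=s^\beta\varphi(x/s).$$
Power curves are unchanged by this operation. Write $\pi_K(\beta,\lambda)=p_K(\lambda x^\beta)$. This decreases continuously and strictly from 1 to 0 as $\lambda$ runs from 0 to $\infty$.

For $\beta>1$, put $a_0(\beta,K)=\pi_K(\beta,c_0)>0$, using the values of $c_0$ given in Proposition 2.2. Define
$$J(\beta,K)=\begin{cases}(0,1),&1/2\le\beta\le2,\\ (0,\,a_0(\beta,K)),&\beta>2,\\ (1-a_0(1/\beta,K),\,1),&0<\beta<1/2.\end{cases}$$
For $\beta>2$ we have $a_0(\beta,1)\ge\int_0^1e^{-x-x^2}dx>1/2$. So $J(\beta,1)$ contains $(0,1/2]$ for every $\beta>2$, and contains $[1/2,1)$ for every $\beta<1/2$.

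The proof below touches the unknown curve with a power curve, as in the sliding method of Berestycki and Nirenberg (1991). When $\beta=2$ and $K=1$, (4) is a multiple of the Brownian first-passage density. Related equations for boundaries appear in Peskir (2002) and Christensen and Fischer (2023).

**PROPOSITION 2.3.** *Let $\beta>0$ and $a\in J(\beta,K)$. If a curve satisfies $p_K(S_s\varphi)=a$ for all $s>0$, then $\varphi(x)=\lambda x^\beta$, where $\pi_K(\beta,\lambda)=a$.*

PROOF. If $\beta=1$, the hypothesis and (1) give
$$\int_0^\infty x_\varphi(r)r^{K-1}e^{-sr}dr=aK!\,s^{-K-1}.$$
Uniqueness of Laplace transforms yields $x_\varphi(r)=ar$, so $\varphi$ is linear.

If $\beta<1$, consider $\varphi^\leftarrow(z)=\inf\{x>0:\varphi(x)>z\}$. The kernel in (1) is symmetric, so $p_K(\varphi^\leftarrow)=1-p_K(\varphi)$. Also $(S_s\varphi)^\leftarrow(z)=s\varphi^\leftarrow(z/s^\beta)$. Thus $\varphi^\leftarrow$ satisfies the hypothesis with $1/\beta$ and $1-a$. We may therefore assume $\beta>1$.

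*Step 1: an extremal solution.* The set $\mathcal S$ of all solutions is closed and invariant under each $S_s$. Put $c=\sup\{\varphi(1):\varphi\in\mathcal S\}$. Convergence $\varphi_j\to\varphi$ implies $\limsup\varphi_j(1)\le\varphi(1)$, so some $\varphi_*\in\mathcal S$ attains this supremum.

If $c=\infty$, then $S_s\varphi_*=\infty$ on $[s,\infty)$, and letting $s\to0$ gives $a=0$. Hence $c<\infty$. By invariance, every solution satisfies $\varphi(x)\le cx^\beta$ for all $x$. Consequently
$$b:=\frac{K!}{c}\,\{a-\pi_K(\beta,c)\}\ge0.$$
Since $a<a_0(\beta,K)$, this also shows that $c>c_0$.

It suffices to prove $b=0$. The kernel in (1) is positive, so a curve lying below $cx^\beta$ with the same value of $p_K$ must equal it.

*Step 2: splitting the gap.* Let $D=\{(x,y):\varphi_*(x)/c<y<x^\beta\}$. By (1),
$$p_K(S_s\varphi)=\frac{s^{1+\beta}}{K!}\iint_{z>\varphi(x)}\kappa(sx+s^\beta z)\,dx\,dz.$$
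Apply this to $\varphi_*$ and to $cx^\beta$, subtract, and put $z=cy$. We obtain
$$\iint_DQ_{x,y}(s)\,dx\,dy=bW(s),\qquad s>0.\tag{7}$$
Split $D$ into $D_1=D\cap\{x<1\}$ and $D_2=D\cap\{x\ge1\}$. Let $H_1$ and $H_2$ be the corresponding parts of the integral. On $D_1$ we have $0<y<x<1$. On $D_2$ we have $y\ge1$, because $\varphi_*$ is nondecreasing and $\varphi_*(1)=c$.

*Step 3: analytic continuation.* As $D_1$ is bounded, $H=bW-H_1$ is analytic on a neighborhood of $\Sigma$. Let $\Sigma_0$ be the part of $\Sigma$ where $|\arg s|\le\pi/(2\beta)$. There $\operatorname{Re}s^\beta\ge0$, so (3) gives, on $D_2$,
$$|Q_{x,y}(s)|\le Cx^{\beta(K-1)}e^{-(x-1)\cos(\pi/(2\beta))}.$$
This bound is integrable over $D_2$. Thus $H_2$ is bounded and continuous on $\Sigma_0$, and analytic in its interior. By (7), $H=H_2$ on $\Sigma_0$.

On $\Sigma\setminus\Sigma_0$ we have $\operatorname{Re}s^\beta\le0$, so $W$ and $H_1$ are $O(e^{|s|})$. Hence $H=O(e^{|s|})$ on all of $\Sigma$.

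On the rays of $\partial\Sigma$, for large $|s|$ and $(x,y)\in D_1$, the inequality $1-x<1-y$ gives
$$|Q_{x,y}(s)|\le Ce^{-C'(1-y)|s|^\beta},\qquad C'>0.$$
The section of $D_1$ at height $y$ has length at most $1-y$. Therefore
$$\iint_{D_1}|mQ_{x,y}|\,dx\,dy=O(|s|^{\gamma-2\beta})=O(|s|^{-1-\beta}).\tag{8}$$
Since $W$ decays exponentially on the rays, $mH$ is integrable on $\partial\Sigma$.

*Step 4: comparing signs.* Choose $1<\eta<(\beta+1)/2$. For $\varepsilon>0$, the factor $e^{-\varepsilon s^\eta}$ is bounded by 1 on $\Sigma$ and decays there faster than any exponential. Cauchy's theorem gives $I[mHe^{-\varepsilon s^\eta}]=0$, and dominated convergence then gives $I[mH]=0$.

By (8) we may interchange the integrals, so
$$b\,I[mW]=\iint_{D_1}I[mQ_{x,y}]\,dx\,dy.$$
By Proposition 2.2, $I[mW]>0$ and the right side is at most zero. Hence $b=0$. ∎

## 3 Specific Examples

Let $x(r)$ solve $x+\lambda x^\beta=r$, where $\beta,\lambda>0$. Then (1) gives
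$$\pi_K(\beta,\lambda)=E\big[x(A_{K+1})/A_{K+1}\big].$$
This equals $1/(1+\lambda)$ when $\beta=1$. It decreases in $K$ when $\beta>1$ and increases in $K$ when $\beta<1$.

We say that $\rho$ *has index* $\beta$ if it is positive and $\rho(xt)/\rho(t)\to x^\beta$ as $t\downarrow0$, for every $x>0$.

1. *Exponential.* If $F$ and $G$ have rates $\theta$ and $\eta$, then $\rho(t)=t^{\theta/\eta}$.

2. *Gaussian.* If $F=N(0,1)$ and $G=N(\theta,\sigma^2)$, then $\rho(t)=\bar\Phi(\theta+\sigma\bar\Phi^{-1}(t))$. Mills' ratio gives $t\rho'(t)/\rho(t)\to\sigma^2$, so the index is $\sigma^2$.

3. *Oscillating tails.* Let $1/2\le\beta\le2$, let $G$ be uniform on $[0,1]$, and let
$$\bar F(1-t)=\rho(t)=t^\beta\big(1+\tfrac14\sin\log t\big),\qquad 0<t<1.$$
This function is increasing and has no index. If $M\sim N^\beta$, Proposition 2.1 keeps P@K away from 0 and 1. Proposition 4.2 below then shows that P@K converges for no $K$. In particular, taking $\beta=1$, failure of tail equivalence need not drive precision to 0 or 1.

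## 4 Asymptotics

From now on $N\to\infty$ and $M=M(N)\to\infty$. We first consider all cutoffs together.

**PROPOSITION 4.1.** *P@K converges for every $K$ if and only if $\varphi_N$ converges. The limit curve either takes only the values $0$ and $\infty$, or equals $\lambda x^\beta$ with $0<\lambda<\infty$ and $0\le\beta<\infty$. The latter occurs exactly when $\rho$ has index $\beta$ and $M\rho(1/N)\to\lambda$. In that case, for all $1\le k\le K$,*
$$\mathrm{P@K}\to\pi_K(\beta,\lambda),\qquad P\{T_K\ge k\}\to q_{k,K+1-k}(\lambda x^\beta),\qquad \mathrm{C@K}\to\lambda\frac{\Gamma(K+\beta)}{\Gamma(K)}.\tag{9}$$

PROOF. Convergence of $\varphi_N$ implies convergence of each P@K by Proposition 2.1. Conversely, by (1), the numbers $p_K(\varphi)$, $K\ge1$, determine the Taylor series at 1 of the Laplace transform of $x_\varphi$. They therefore determine $\varphi$. If every P@K converges, then $\varphi_N$ has only one subsequential limit, and so it converges.

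Suppose the limit $\varphi$ takes a value in $(0,\infty)$. By right-continuity, it takes such values throughout an interval. For continuity points $x,x_0$ in that interval, taking $N=\lfloor1/t\rfloor$ gives
$$\rho(xt)/\rho(x_0t)\to\varphi(x)/\varphi(x_0),\qquad t\downarrow0.$$
A positive measurable function whose scaling ratios have positive finite limits on a set of positive measure is regularly varying (Bingham *et al.*, 1987, Theorem 1.4.1). So $\rho$ has an index $\beta\ge0$. It follows that $\varphi=\lambda x^\beta$ and $M\rho(1/N)\to\lambda$. The converse is immediate.

The first two limits in (9) follow from Proposition 2.1. For the third, $\mathrm{C@K}=E\varphi_N(NU)$, where $U$ is the $K$th smallest of $N$ uniforms. For $N\ge2K$, the density of $NU$ is at most $x^{K-1}e^{-x/2}$. Potter's bound (Bingham *et al.*, 1987, Theorem 1.5.6) and $\rho\le1$ give $\varphi_N(x)\le C(1+x^{\beta+1})$. Dominated convergence yields the limit $\lambda EA_K^\beta$. ∎

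### 4.1 A Single Cutoff

We say that $M$ *has index* $\beta$ if $M(N')/M(N)\to s^\beta$ whenever $N'/N\to s\in(0,\infty)$. This is ordinary regular variation. It includes $M\sim\mu N^\beta(\log N)^\theta$.

**PROPOSITION 4.2 (main result).** *Let $M$ have index $\beta>0$. Fix one $K\ge1$ and $a\in J(\beta,K)$, so that every $a\in(0,1)$ is allowed if $1/2\le\beta\le2$. Define $\lambda$ by $\pi_K(\beta,\lambda)=a$. The following are equivalent:*

*(i) P@K $\to a$ for this $K$.*

*(ii) $M\rho(1/N)\to\lambda$.*

*(iii) The limits (9) hold at every cutoff.*

*If $M\sim\mu N^\beta$ with $\mu>0$, they are also equivalent to:*

*(iv) $\bar F(y)/\bar G(y)^\beta\to\lambda/\mu$ as $y$ increases to the right endpoint of $G$.*

PROOF. Assume (i). Following the usual compactness method of Tauberian theory (Korevaar, 2004), let $\varphi_N\to\varphi$ along a subsequence. For $s>0$ and $N'=\lfloor sN\rfloor$,
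$$\varphi_{N'}(x)=\frac{M(N')}{M(N)}\,\varphi_N(xN/N').$$
Thus $\varphi_{N'}\to S_s\varphi$ along the same subsequence. Proposition 2.1 and (i) give $p_K(S_s\varphi)=a$ for every $s$. By Proposition 2.3, $\varphi=\lambda x^\beta$. All subsequential limits coincide, and (ii) follows by taking $x=1$.

Assume (ii). Bound $\rho(x/N)$ between $\rho(1/\lceil N/x\rceil)$ and $\rho(1/\lfloor N/x\rfloor)$. This gives $\varphi_N(x)\to\lambda x^\beta$, and Proposition 4.1 yields (iii). Clearly (iii) implies (i).

If $M\sim\mu N^\beta$, monotonicity makes (ii) equivalent to $\rho(t)\sim(\lambda/\mu)t^\beta$. This implies (iv), because
$$\rho(\bar G(y)-)\le\bar F(y)\le\rho(\bar G(y))\qquad\text{when }0<\bar G(y)<1.$$
It follows from (iv) on taking $y=G^{-1}(1-t)$. ∎

Some hypothesis on $M$ is needed. Suppose only that $\rho>0$ and $\rho(0+)=0$, as in Example 3. For any $a\in(0,1)$, the equation $p_K(M'\rho(\cdot/N))=a$ has a real root $M'$, and $M'\to\infty$. Taking $M=\lceil M'\rceil$ then makes this one P@K converge to $a$.

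### 4.2 The Top Two Ranks

The growth hypothesis can be replaced by information about the ranking itself.

**PROPOSITION 4.3.** *Let $M\to\infty$ arbitrarily, and suppose that*
$$P\{\delta_1=1\}\to a,\qquad P\{\delta_1=1,\delta_2=0\}\to a_{10}>0,\qquad P\{\delta_1=0,\delta_2=1\}\to a_{01}>0.$$
*Then $M$ has index $\beta=a_{10}/a_{01}$. If $a\in J(\beta,1)$, and in particular if $1/2\le\beta\le2$, then $\rho$ has index $\beta$ and (9) holds at every cutoff, with $\pi_1(\beta,\lambda)=a$.*

PROOF. Define
$$f(\xi,\eta)=\int_0^\infty\exp\{\xi-e^\xi t-e^\eta\rho(t)\}\,dt.$$
This is $q_{1,1}(\varphi)$ for $\varphi(x)=e^\eta\rho(xe^{-\xi})$. Differentiation gives
$$f_\xi=q_{1,1}-q_{2,1},\qquad f_\eta=q_{1,1}-q_{1,2}\le0.$$
Each second derivative is the integral of a fixed polynomial in $(x,\varphi(x))$ against $e^{-x-\varphi(x)}dx$, so the second derivatives are uniformly bounded. By Proposition 2.1, at the points $(\log N,\log M(N))$ we have
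$$(f,f_\xi,f_\eta)\to(a,a_{10},-a_{01}).$$

Let $N'/N\to e^h$ with $h\ne0$. If $C>0$ and $C|h|\le1$, Taylor's formula gives
$$\big|f(\log N',\ \log M(N)+\beta h\pm Ch^2)-(a\mp a_{01}Ch^2)\big|\le Lh^2+o(1),$$
where $L>0$ depends only on $\beta$. Choose $C=2L/a_{01}$. Since $f(\log N',\log M(N'))\to a$ and $f$ is nonincreasing in $\eta$, eventually
$$\big|\log\{M(N')/M(N)\}-\beta h\big|\le Ch^2.$$

If $N'/N\to s\ne1$, pass from $N$ to $N'$ in $n$ steps with $h=(\log s)/n$. The total error is at most $C(\log s)^2/n$. Letting $n\to\infty$ shows that $M(N')/M(N)\to s^\beta$. For $s=1$, compare both $N$ and $N'$ with $2N$.

Finally, $a_{10}\le a\le1-a_{01}$, so $0<a<1$. Propositions 4.2 and 4.1 give the remaining claims. ∎

### 4.3 The Mixture Model

Let each of $n$ documents be relevant with probability $p\in(0,1)$, independently, and put $q=1-p$. The distributions are *tail-equivalent* if they have the same right endpoint and $\bar G/\bar F\to c\in(0,\infty)$ there.

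**COROLLARY 4.4.** *For any one $K$, P@K has a limit in $(0,1)$ as $n\to\infty$ if and only if $F$ and $G$ are tail-equivalent. The limit is then $p^*=pc/(pc+q)$, and $T_K$ converges in distribution to Binomial$(K,p^*)$ for every $K$.*

PROOF. Put $N'=\lfloor pn\rfloor$ and $M'=\lfloor qN'/p\rfloor$. The random counts satisfy $N/N'\to1$ and $M/M'\to1$ almost surely. Condition on them and apply Proposition 2.1. The law of $T_K$ differs by $o(1)$ from its law at the fixed sizes $(N',M')$.

Now apply Proposition 4.2 with $\beta=1$ and $\mu=q/p$. Condition (iv) is tail equivalence, with $\lambda=q/(pc)$. Finally, $q_{k,K+1-k}(\lambda x)$ is the probability that, when independent Poisson processes of rates 1 and $\lambda$ are merged, the first supplies at least $k$ of the first $K$ points. This gives the binomial law. ∎

## 5 Discussion

When $M$ has index between $1/2$ and $2$, a limit of precision in $(0,1)$ at one cutoff fixes the relation between the two tails. It therefore fixes the limits of precision and contamination at every other cutoff. No density, parametric family or extreme value domain of attraction is assumed.

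The result is incomplete outside that range of indices. There, Proposition 4.2 covers only limits in $J(\beta,K)$, and we have made this interval explicit only for $K=1$. The proof of Proposition 2.2 changes at $\beta=2$ because there are no stable laws of larger index. We have not determined whether the conclusion of Proposition 4.2 can fail outside $J(\beta,K)$. Proposition 4.1, which uses all cutoffs, has no such restriction.

We also retain the assumption of independent scores, and our compactness argument gives no rate of convergence.
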